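# OOD Robustness of Gevrey-Class Models: A Counterexample and a Short Proof of the Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Chang and Wu (2025) bound the out-of-distribution (OOD) error of a Gevrey-class model in terms of the Wasserstein-1 shift, with constants said to depend only on the model, the domain and the Gevrey order. With that dependence their theorem is false, so it has no proof at full strength. We give a short, elementary proof of the same inequality with explicit constants that also depend on the Lipschitz constant of the target and on the in-distribution error bound $\varepsilon>0$. Neither additional dependence can be removed, and for $\varepsilon=0$ no constants work for all shifts.

## 1. Introduction

A model is often tested on inputs outside the support of its training distribution. The Wasserstein-1 distance $d$ remains finite for such shifts, so it is natural to ask how it controls the testing error. The main theorem of Wang, Chang and Wu (2025), henceforth WCW, addresses this question for Gevrey-class models, which include Transformers with analytic components. It asserts that the model's contribution to the error decays faster than every power of $d$. Their argument uses truncated Taylor expansions, Stirling's formula and a tail estimate for the transport cost.

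Our aim was a simpler proof of that theorem. **This cannot be achieved at full strength, because the theorem is false with the stated dependence of its constants.** We instead determine what the constants must depend on and prove the inequality in that form. The proof consists of a standard coupling estimate and one comparison between powers of $d$.

Earlier work, including the origin of the coupling estimate, is discussed in Appendix C. We contribute the following:

- We disprove the WCW theorem for every model and every compact domain with at least two points (Sec. 3).
- We prove its inequality for every $\varepsilon>0$, uniformly over the testing distribution. The proof uses only the first derivative of the model (Sec. 4.2).
- We show that the changes to the constants are necessary. Our constants have the optimal order when the target's Lipschitz constant dominates the model's and $\varepsilon$ is small (Sec. 4.3).

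## 2. Problem Formulation

This section fixes the setting and records the claim under study.

### 2.1 Notation

All norms are Euclidean.

- $K\subset\mathbb R^n$: a compact domain of diameter $D>0$.
- $F$: the model, an $\mathbb R^m$-valued map of Gevrey order $s\ge1$ on an open set $U\supset K$. That is, $F$ is smooth, and on each compact subset of $U$ there are $M,\rho>0$ with $\|\partial^\alpha F\|\le M\rho^{|\alpha|}(\alpha!)^s$ for all multi-indices $\alpha$.
- $G$: the target, an $\mathbb R^m$-valued map that is $L_1$-Lipschitz on $K$.
- $P_1,P_2$: the training and testing distributions on $K$. A point mass at $x$ is written $\delta_x$.
- $R_i=\mathbb E_{x\sim P_i}\|F(x)-G(x)\|^2$: the mean squared errors. We assume $R_1\le\varepsilon$.
- $d=W_1(P_1,P_2)$: the infimum of $\mathbb E_{(x,y)\sim\gamma}\|x-y\|$ over couplings $\gamma$ of $P_1$ and $P_2$.

If $d=0$, then $P_1=P_2$ and $R_2\le\varepsilon$. We therefore take $0<d\le D$.

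### 2.2 The Claimed Bound

For $C>0$, write

$$
\Phi_C(d)=\exp\!\Big(-C\,d^{-1/(s+1)}\log\tfrac1d\Big)=d^{\,C d^{-1/(s+1)}}.
$$

The Main Theorem of WCW is the inequality

$$
R_2\le 6A^2\,\Phi_C(d)+3\varepsilon+3L_1^2d^2. \tag{$\star$}
$$

Their main text leaves $A$ and $C$ unquantified. Their formal statement, Theorem B.1, takes $s>1$ and asserts that $A,C>0$ depend only on $F$, $K$ and $s$.

The exponent $Cd^{-1/(s+1)}$ is positive and tends to infinity as $d\to0$. Hence

$$
\Phi_C(d)\le1\ \text{ for } d\le1,\qquad \Phi_C(d)=o(d^k)\ \text{ as } d\to0,\ \text{for every } k. \tag{1}
$$

## 3. Counterexamples

We test $(\star)$ on two kinds of shift. The first moves all of the mass a short distance, and the second moves a little mass a long distance.

### 3.1 Translation Shift

Take $K=[0,1]$, $F(x)=x$, $G=0$, $P_1=\delta_0$ and $P_2=\delta_d$. The model lies in every Gevrey class, the supports are disjoint, and

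$$
W_1(P_1,P_2)=d,\qquad R_1=0,\qquad R_2=d^2.
$$

With $\varepsilon=L_1=0$, inequality $(\star)$ reads $d^2\le6A^2\Phi_C(d)$. By (1), this fails for all small $d$, whatever $A$ and $C$ are.

Requiring positive parameters does not help. With $L_1=1/3$ and $\varepsilon=d^2/9$, inequality $(\star)$ reads $d^2/3\le6A^2\Phi_C(d)$, which fails in the same way.

### 3.2 Rare-Input Shift

The next example applies to every model.

**Proposition 3.1 (Lower Bound).** *Fix any $F$ and $K$, and let $\varepsilon\ge0$ and $L_1>0$. There are an $L_1$-Lipschitz target $G:\mathbb R^n\to\mathbb R^m$ and a distribution $P_1$ with $R_1=\varepsilon$ such that, for each $d\in(0,D]$, some $P_2$ at distance $d$ from $P_1$ satisfies*

$$
R_2\ge\varepsilon+L_1^2Dd .
$$

*Proof.* Choose $a,b\in K$ with $\|a-b\|=D$. Write $F(b)-F(a)=\ell Dv$, where $\ell\ge0$ and $v$ is a unit vector. Set

$$
G(x)=F(a)-\big(\sqrt\varepsilon+L_1\|x-a\|\big)v,\qquad
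P_1=\delta_a,\qquad
P_2=\Big(1-\frac dD\Big)\delta_a+\frac dD\,\delta_b .
$$

Then $G$ is $L_1$-Lipschitz and $R_1=\varepsilon$. The only coupling of $P_1$ and $P_2$ has cost $d$. Finally,

$$
R_2=\Big(1-\frac dD\Big)\varepsilon+\frac dD\big(\sqrt\varepsilon+(\ell+L_1)D\big)^2\ge\varepsilon+(\ell+L_1)^2Dd. \tag{2}
$$

Since $\ell\ge0$, the claim follows. ∎

For this example, $(\star)$ requires $6A^2\Phi_C(d)\ge L_1^2d(D-3d)-2\varepsilon$, and therefore

$$
6A^2\Phi_C(d)\ge\tfrac12L_1^2Dd-2\varepsilon\qquad\text{for }0<d\le D/6. \tag{3}
$$

When $\varepsilon=0$, this contradicts (1). Thus there is no model for which the conclusion of WCW's Theorem B.1 holds for all targets and distributions.

## 4. Theoretical Analysis

We first isolate the one consequence of Gevrey regularity that we need. We then prove the corrected theorem and show that its corrections are necessary.

### 4.1 Gevrey Class Functions Are Lipschitz

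The following standard fact holds for any $C^1$ map. We include its proof because $K$ need not be convex.

**Lemma 4.1.** *The model $F$ is $L_F$-Lipschitz on $K$ for some $L_F>0$ depending only on $F$ and $K$.*

*Proof.* Choose $r>0$ so that the closed $r$-neighborhood $K_r$ of $K$ lies in $U$. Let $x,y\in K$ be distinct. If $\|x-y\|\le r$, the segment joining them lies in $K_r$, so $\|F(x)-F(y)\|/\|x-y\|\le\max_{K_r}\|F'\|_{\mathrm{op}}$. Otherwise this quotient is at most $2\max_K\|F\|/r$. Both bounds are finite by compactness. ∎

From now on, put $L=L_F+L_1$, so that $F-G$ is $L$-Lipschitz on $K$.

### 4.2 Generalization under Wasserstein Shift

**Theorem 4.2 (Corrected Main Theorem).** *In the setting of Sec. 2.1,*

$$
R_2\le2\varepsilon+2L^2Dd. \tag{4}
$$

*Moreover, $(\star)$ holds, even without the term $3L_1^2d^2$, with*

$$
A=L\sqrt{\frac{D\max(D,1)}{3}},\qquad C=\tau^{1/(s+1)},
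$$

*in each of the following cases:*

1. *$\varepsilon>0$ and $\tau=\varepsilon/(2L^2D)$, with no restriction on $d$;*
2. *$\varepsilon\ge0$ and $\tau>0$ are arbitrary, and $d\ge\tau$.*

**Intuition.** The cost of a shift is at most linear in $d$. In case 1, a shift smaller than $\tau$ costs at most $\varepsilon$. For a shift of size at least $\tau$, the function $\Phi_C(d)$ is a power of $d$ with exponent at most one, so it absorbs the linear term.

*Proof.* Let $H=F-G$. For $x,y\in K$,

$$
\|H(y)\|^2\le2\|H(x)\|^2+2L^2\|x-y\|^2\le2\|H(x)\|^2+2L^2D\|x-y\|.
$$

Integrating against a coupling of $P_1$ and $P_2$, and taking the infimum over couplings, gives (4).

If $d<\tau$, we are in case 1. Then $2L^2Dd<\varepsilon$, and (4) gives $R_2\le3\varepsilon$.

If $d\ge\tau$, then $\Phi_C(d)=d^\theta$ with $\theta=(\tau/d)^{1/(s+1)}\in(0,1]$. Since $d^{1-\theta}\le\max(D,1)$,

$$
2L^2Dd\le2L^2D\max(D,1)\,d^\theta=6A^2\Phi_C(d).
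$$

Now (4) gives $R_2\le2\varepsilon+6A^2\Phi_C(d)$. ∎

Lemma 4.1 and these lines are the whole proof. In case 1, a single pair $(A,C)$ serves all $L_1$-Lipschitz targets, all training distributions with $R_1\le\varepsilon$, and all testing distributions.

### 4.3 Tightness of the Bound and Its Constants

The linear bound (4) is optimal up to a factor of two. For $K=[0,D]$ and $F(x)=L_Fx$, we have $\ell=L_F$ in (2), so $R_2\ge\varepsilon+L^2Dd$.

We turn to the constants in $(\star)$. Fix $F$, $K$ and $s$. Call a pair $A,C>0$ *admissible for* $(L_1,\varepsilon)$ if $(\star)$ holds for every $L_1$-Lipschitz $G$ and all $P_1,P_2$ with $R_1\le\varepsilon$.

**Theorem 4.3 (Necessary Dependence of the Constants).** *Let $L_1>0$.*

1. *An admissible pair exists if and only if $\varepsilon>0$.*
2. *Every admissible pair satisfies $6A^2\ge\tfrac12L_1^2D\min(1,D/6)-2\varepsilon$.*
3. *Let $\kappa>0$ and $t=6\varepsilon/(L_1^2D)$, and suppose $0<t<\min\{1,\,D/6,\,D/(36\kappa^2)\}$. Every admissible pair with $A\le\kappa L_1$ satisfies $C\le2t^{1/(s+1)}$.*

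*Sketch of Proof.* Existence is Theorem 4.2. The other assertions follow from (3) by taking, in turn, $d\to0$, $d=\min(1,D/6)$ and $d=t$. The complete proof is in Appendix A.

By part 2, no pair serves all $L_1$ at a fixed $\varepsilon$. By part 3, no pair serves all $\varepsilon>0$ at a fixed $L_1$.

Now suppose that $L_1\ge L_F$ and that $\varepsilon/L_1^2$ is sufficiently small in terms of $D$. Then $L\le2L_1$, so our $A$ is optimal up to a factor depending only on $D$. In case 1 of Theorem 4.2 we also have $\tau\ge t/48$, so our $C$ is at least $t^{1/(s+1)}/7$. For this $A$, no admissible $C$ exceeds ours by a factor of more than 14.

## 5. Limitations

**Strength of the Statement.** Theorem 4.2 is less uniform than WCW's Theorem B.1. Its constants depend on $L_1$, and on either $\varepsilon$ or a lower bound for $d$. Theorem 4.3 shows that constants valid for all shifts must depend on both $L_1$ and $\varepsilon$.

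**Role of Smoothness.** The corrected inequality keeps the form of $(\star)$, but it does not show that smoother models are more robust. Its proof works for every Lipschitz model, with $s$ a free parameter.

**Experiments.** We have not re-examined the experiments of WCW or their estimates of $d$ for particular tasks.

## 6. Conclusion

The WCW inequality is false with constants depending only on $F$, $K$ and $s$. Once the constants may also depend on $L_1$ and on $\varepsilon>0$, it follows in a few lines from Lipschitz continuity. The worst-case cost of a small Wasserstein-1 shift is linear in its size, even for analytic models.

**Future Work.** A faster rate requires further assumptions on the target or on the distributions, since Proposition 3.1 applies to every model. It would be useful to identify such assumptions for Chain-of-Thought tasks.

## Appendix A. Necessary Dependence of the Constants

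*Proof of Theorem 4.3.* An admissible pair satisfies $(\star)$ on the examples of Proposition 3.1, so it satisfies (3).

**Part 1.** If $\varepsilon>0$, case 1 of Theorem 4.2 provides an admissible pair. If $\varepsilon=0$, then (3) gives $\Phi_C(d)/d\ge L_1^2D/(12A^2)>0$ for all $d\le D/6$. This contradicts (1).

**Part 2.** Take $d=\min(1,D/6)$ in (3) and use $\Phi_C(d)\le1$.

**Part 3.** Since $t<D/6$, we may take $d=t$ in (3). This gives

$$
6A^2\Phi_C(t)\ge3\varepsilon-2\varepsilon=\frac{L_1^2Dt}{6}.
$$

Using $A\le\kappa L_1$ and then $t<D/(36\kappa^2)$, we obtain

$$
t^{\,Ct^{-1/(s+1)}}=\Phi_C(t)\ge\frac{Dt}{36\kappa^2}\ge t^2.
$$

Because $0<t<1$, it follows that $Ct^{-1/(s+1)}\le2$. ∎

## Appendix B. Where the Original Argument Fails

Three steps of the WCW proof are invalid. None is used above.

**Gevrey Modulus Bound.** This lemma asserts that $\|f(x)-f(y)\|\le A\exp(-Br^{-1/s}\log(1/r))$, where $r=\|x-y\|$. It fails for $f(x)=x$ as $r\to0$. Its proof estimates $f(x)-f(y)$ by a Taylor remainder alone and omits the nonconstant terms of the Taylor polynomial.

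**Lipschitz Term.** The proof uses $\mathbb E_\gamma\|G(x)-G(y)\|^2\le L_1^2d^2$ and appeals to Jensen's inequality. That inequality gives $\mathbb E_\gamma\|x-y\|^2\ge d^2$, which is the opposite direction. In Proposition 3.1 the expectation equals $L_1^2Dd$, which exceeds $L_1^2d^2$ whenever $d<D$.

**Tail-Based Wasserstein Shift Bound.** For nonnegative, non-increasing $\phi$ and a coupling $\gamma$ of cost $d$, this lemma asserts that

$$
\mathbb E_\gamma\,\phi(\|x-y\|)\le\phi(r_0)+\int_{r_0}^{D}\phi(r)\,\frac{d}{r^2}\,\mathrm dr .
$$

For $K=[0,1]$, $\phi(r)=1-r$, $r_0=1$ and $\gamma=\delta_{(0,1/2)}$, it reads $1/2\le0$. In addition, the function to which the lemma is applied is increasing on $(0,1)$.

## Appendix C. Related Works

### C.1 Gevrey Regularity

The setting, the form of $(\star)$, and the plan of splitting the squared error along a coupling come from WCW. Exponentially small errors do arise from optimally truncated Gevrey expansions (Zurro, 1995). Such results compare a function with a partial sum of its expansion, and they do not make its increments small. We know of no other proof of $(\star)$ and no earlier correction of it.

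### C.2 Risk Bounds under Wasserstein Shift

Estimate (4) is standard in substance, and we claim no novelty for it. The closest results fall into three groups.

- **Distributionally robust optimization.** For a Lipschitz loss, the risk increases by at most the Lipschitz constant times $W_1$ (Kuhn et al., 2019, Theorem 5; Liu et al., 2025, Lemma 2.3). For finitely supported $P_1$, Chu et al. (2024, Theorem 3.1(b)) give $R_2\le(\sqrt{R_1}+LW_2)^2$, where $W_2$ is the Wasserstein-2 distance. Together with $W_2^2\le DW_1$, this yields (4) in that case. Moving a small mass a long way, as in Proposition 3.1, is also a familiar construction in this area (Mohajerin Esfahani and Kuhn, 2018).
- **Domain adaptation.** Redko et al. (2017) and Shen et al. (2018) bound the target risk by the source risk, a term linear in $W_1$, and a joint-error term.
- **Transformer reasoning.** Zhang et al. (2026) use Kantorovich duality to obtain a bound linear in $W_1$ for a Lipschitz risk function on features of search trajectories.

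What the present paper adds is the disproof of the WCW theorem, the reduction of its corrected form to the linear estimate, and the matching restrictions on $A$ and $C$.
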